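# A Square-Root Law for Small Share-Delaying Miners Under Stable Round-Based Payout Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doger and Ulukus observed numerically that the exponential-decay payout scheme (EXP) is exposed to pool hopping when its decay is slow and to temporary block withholding when it is fast. We determine how much a different round-based scheme can help. We consider schemes that use only the share submission times and block times of the round, so they have no finder's bonus and no job timestamps. We require stability: a small relative change in the submission rate changes the reward split only slightly. Let $\alpha\le\beta$ be the hash fractions of the adversary and the honest pool members, with $\alpha+\beta<1/2$. If the adversary can delay shares as well as blocks, the smallest relative extra reward that such a scheme can guarantee is $\Theta(\min\{\sqrt\alpha,\beta\})$. For $\beta\le e^{-2}$ and $\alpha/\beta^2\to0$, it is $(1+o(1))\sqrt{\alpha/(2e)}$. In this regime, a single attack proves the lower bound for all schemes, a short payout window attains it, and the best-tuned EXP is worse by a factor of $\sqrt2$. Without share delays, the optimum is $\Theta(\min\{\alpha/\beta,\beta\})$. The upper bounds cover all adaptive combinations of hopping, withholding and one-block forks, provided that shares expire at the next block and solo blocks are published at once.

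## I. Introduction

A mining pool measures the work of its members by partial proofs of work (pPoWs) and earns a reward when one of them is a full proof of work (fPoW). A round-based payout scheme divides this reward among the shares submitted since the previous pool block. The proportional scheme (PROP) weighs these shares equally, and the exponential-decay scheme (EXP) favors the recent ones [2].

Two attack families exploit rounds. A pool hopper mines in young rounds and leaves old ones [2], [3]. A withholding miner hides a fPoW, as in Fork After Withholding [4] and Power Adjusting Withholding [5]. In the lie-in-wait attack [2] and in Temporary Power Adjusting Withholding (T-PAW) [6], it adds shares and then releases the block. Shares can be delayed too [8], [9]. In particular, Chang [7] showed that decaying scores reward a miner who hoards pPoWs and submits them just before a withheld block.

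Doger and Ulukus [1] analyze T-PAW and Power Adjusting Hopping (PAH) under deployed schemes. Their numerical results show that a faster decay in EXP lowers the PAH gain and raises the T-PAW gain. They leave combinations of the two attacks open.

These results raise three questions. First, is the trade-off a defect of exponential weights, or of rounds? Rosenfeld's hopping immunity theorem [2] says that an exactly hopping-proof round-based scheme must pay only the winning share. It gives no quantitative bound and does not involve withholding. Second, how much can the best scheme improve on EXP? Third, can any scheme be certified against all adaptive strategies, rather than a parametric family?

We answer these questions for $\alpha\le\beta$ and for the stable schemes of Section II-A, which see only submission times and block times (also see Table I).

- We construct one attack that gains at least $(1-o(1))\sqrt{\alpha/(2e)}$ against every such scheme, for $\beta\le e^{-2}$ and $\alpha/\beta^2\to0$. It combines hopping, lie-in-wait and hoarding. The new ingredient couples them, so that weight moved away from one is collected by the other.
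- In the same regime, we show that a short window attains this bound against every strategy of Section II. The best decay rate of EXP gives $(1+o(1))\sqrt{\alpha/e}$.
- For all $\alpha\le\beta$, we show that the optimal guarantee is $\Theta(\min\{\sqrt\alpha,\beta\})$. It is $\Theta(\min\{\alpha/\beta,\beta\})$ if pPoWs are submitted at once, as in [1].

| Topic | Prior work | This paper |
|---|---|---|
| Hopping versus withholding | Numerical trade-off for EXP [1] | Lower bounds for all stable round-based schemes |
| Share hoarding | Profitable under decaying scores [7] | Raises the optimum from order $\alpha/\beta$ to $\sqrt\alpha$ when $\alpha\le\beta^2$ |
| Combined strategies | Left open [1] | Matching upper bounds for adaptive strategies |

*Table I: Earlier results and the results of this paper.*

## II. System Model

We use the model of [1], with adaptive strategies and share delays added. Time is scaled so that the network finds one block per unit time.

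*Participants:* The adversary, the honest members of the target pool and the honest outside miners have constant hash fractions $\alpha$, $\beta$ and $\xi=1-\alpha-\beta$. Throughout,
$$0<\alpha\le\beta,\qquad \alpha+\beta<\tfrac12,\qquad k=\alpha/\beta .$$
Hence $\alpha<1/4$ and $\alpha<k/2$. Shares form a fluid measured in blockwork, the work that yields one fPoW on average. Honest members submit shares at rate $\beta$.

*Blocks:* The adversary chooses its pool power $u(t)\in[0,\alpha]$ using the past and private randomness. It finds fPoWs at rate $u(t)$ and solo blocks at rate $\alpha-u(t)$. Solo blocks are published at once. Each fPoW is handled in one of three ways:

- It is released *on time*, before the next block is published.
- It is released *late*, in response to the next block, if that block comes from an outside miner.
- It is discarded.

At most one fPoW is released at a time. A late release starts a fork race, which the next published block decides. As in [1], no late release is made against a block that decides a race. Our results hold for every tie-breaking parameter $\gamma$, whether or not the manager is rational.

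*Shares:* The adversary may hoard pPoWs and submit them later, including in bulk just before it publishes a block. As in [7], [9], hoarded pPoWs expire when the next block is published. They cannot be submitted in response to an honest block. We write $S(dt)$ for the blockwork that the adversary submits and $Q(t)$ for its hoard.

*Metrics:* Let $\rho_A$ be the limit superior of the adversary's expected reward up to time $t$, divided by the expected number of canonical blocks. The relative extra reward is $\mathrm{RER}_A=\rho_A/\alpha-1$. For a scheme $\Pi$, let $G(\Pi)$ be the supremum of $\mathrm{RER}_A$ over all strategies. Let $G_0(\Pi)$ be the supremum over strategies that never delay a pPoW, which include PAH and T-PAW. Solo mining shows that $G\ge G_0\ge0$.

### A. Round-Based Payout Schemes

Rounds are delimited by the receipts of canonical pool blocks. The *record* of a round consists of its length $\tau$, the publication times of the other blocks in it, and the submission measure $Y(dt)=\beta\,dt+S(dt)$ on $[0,\tau]$.

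A *round-based scheme* is a measurable rule that maps each record to weights $w(t)\ge0$ with $\int w\,dY=1$. The adversary receives $\int w\,dS$. The probability measure $\mu=w\,dY$ describes which times are paid. The rule does not see who found the block or when a share was computed. Thus finder's bonuses [11] and timestamping [5] lie outside this class.

The *sensitivity* $\varepsilon(\eta)$ of a scheme is the supremum of the total variation distance between the measures $\mu$ of two records that have the same length, the same block times, and submission rates in $[\beta,(1+\eta)\beta]$. A scheme is *stable* if
$$\varepsilon(\eta)\le\frac{\eta}{1+\eta}\qquad\text{for all }\eta>0 .$$

**Lemma 1.** *The following schemes are stable.*

1. *Time scores: $w(t)\propto\sigma(t)$, where $\sigma\ge0$ has a positive finite integral and may depend arbitrarily on $\tau$ and the block times.*
2. *Work scores: $w(t)\propto\sigma(Y((t,\tau]))$, where $\sigma\ge0$ is bounded, non-increasing and positive near $0$.*

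The proof is in Appendix A. Time scores include PROP, EXP and the global-reset scheme GRP of [1]. Work scores include Pay-Per-Last-N-Shares truncated at the start of the round. We study
$$V=\inf_\Pi G(\Pi),\qquad V_0=\inf_\Pi G_0(\Pi),$$
where $\Pi$ ranges over stable round-based schemes and may be tuned to $(\alpha,\beta)$.

## III. Lower Bounds for Round-Based Payout Schemes

### A. The Hop-or-Ambush Attack

The attack has a pool power $u\in(0,\alpha]$, a deadline $T>0$, a ramp length $\Delta\in(0,T]$, a ramp height $\eta\ge k$ and an exit rate $c>0$ with $cT\le1/e$. Times are measured from the start of the round.

Let $I(t)=1$ if $t\ge T-\Delta$ and no outside block appears in $(t-T+\Delta,t]$, and let $I(t)=0$ otherwise. Define the continuous function $R$ by
$$R(t)=1\quad(t\le0),\qquad R'(t)=-c\,I(t)\,R(t-T)\quad(t>0).\tag{1}$$
Lemma 2 in Appendix B shows that $R$ is positive and non-increasing. In each round, the adversary draws $U$ uniformly from $(0,1)$ and sets its exit time to $X=\inf\{t:R(t)\le U\}$.

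In the *first phase*, it mines in the pool with power $u$ and submits its pPoWs at once. This phase ends at the first of the following events.

- **Case 1:** The honest members find a block. The round ends.
- **Case 2:** Time $X$ is reached, or the adversary finds a solo block. It mines solo for the rest of the round.
- **Case 3:** The adversary finds a fPoW at time $s$. In the *releasing variant*, it releases the fPoW at once. In the *ambush variant*, it plans to release it at $\tau=s+T$, and meanwhile submits shares at the rate
$$\beta\eta\,(1-\ell/\Delta)^+\quad\text{at time }\tau-\ell,\qquad 0\le\ell\le T.\tag{2}$$
If anyone, including the adversary, finds another block before $\tau$, it discards its fPoWs and mines solo for the rest of the round.

We implement the ramp (2) in one of two ways. If $\eta=k$, the adversary mines in the pool at exactly this rate, and no pPoW is delayed. If $\beta\eta\Delta=2\alpha T$, it mines in the pool at full power and hoards. This is feasible because, for $\ell\le\Delta$, it has submitted $\alpha T(1-\ell/\Delta)^2\le\alpha(T-\ell)$ by time $\tau-\ell$.

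The idea is as follows. Suppose that the scheme pays the time $\ell\le\Delta$ before the block. An adversary who exited during these last $\ell$ time units is still paid, and this gain is proportional to $c\ell$. An ambush instead gains in proportion to $\eta(1-\ell/\Delta)$. For $c=\eta/\Delta$, the sum does not depend on $\ell$. The delay in (1) makes exits occur after the same block histories as successful ambushes. Therefore, the scheme cannot use those histories to treat the two cases differently.

### B. Gain of the Attack

**Theorem 1.** *Let $T$ be the largest number in $(0,1]$ with $\beta Te^T\le1/e$, and let $g=\sqrt{\alpha Te^{-T}/2}$. Every stable round-based scheme satisfies*
$$G(\Pi)\ge g-3\alpha/\beta .$$
*Here $g=\sqrt{\alpha/(2e)}$ if $\beta\le e^{-2}$, and $g>0.38\sqrt\alpha$ for every $\beta<1/2$. If $\alpha\le\beta^2/e$, then with $\eta=\sqrt{2\alpha Te^T}$ and $\Delta=2g/\beta$,*
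$$G(\Pi)\ge\frac{1-\eta}{1+k+e^\Delta}\left(\frac{2g}{(1+\eta)^2}-k-\alpha T\right).\tag{3}$$
*Whenever the right side of (3) is positive, it is achieved by one attack that does not depend on $\Pi$.*

**Theorem 2.** *There is an absolute constant $c_0>0$ such that every stable round-based scheme satisfies $G_0(\Pi)\ge c_0\min\{\alpha/\beta,\beta\}$.*

Both theorems are proved in Appendix B. The attacks create no forks, and their gains do not rely on the difficulty adjustment.

**Remark 1.** Without stability, the proof gives (3) with $(1+\eta)^{-2}$ replaced by $(1-\varepsilon(\eta))/(1+\eta)$. As $\alpha/\beta^2\to0$, a scheme can thus beat $g$ by a constant factor only if a relative rate change of $O(\sqrt\alpha)$ moves a constant fraction of the reward.

## IV. Optimal Round-Based Payout Schemes

### A. Short Windows and Exponential Decay

Consider the time scores $\sigma(t)=f(\tau-t)$, where $f$ is a probability density with mean $m$. We use two densities.

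- **WIN($D$):** $f=\mathbf 1_{[0,D]}/D$, which pays the last $D$ time units of the round. Here $m=D/2$.
- **EXP($\lambda_d$):** $f(\ell)=\lambda_de^{-\lambda_d\ell}$. Here $m=1/\lambda_d$.

Put
$$h=\beta m,\qquad d=\frac{\alpha f(0)}{e\beta}.$$
These quantities account for hopping and for ambushing with a hoard, respectively.

**Theorem 3.** *Let $\Pi$ be WIN or EXP. If $h\le1/4$ and $d\le1/(4e)$, then*
$$G(\Pi)\le\max\{h,d\}+h^2+6k .$$
*Separately, if $h=k$, then $G_0(\Pi)\le5k$.*

The proof is in Appendix C. The bound contains the maximum of the two gains and not their sum. Their product is fixed: $hd=\alpha/(2e)$ for WIN and $hd=\alpha/e$ for EXP.

### B. Scores Frozen at the Parent Block

For larger adversaries we use a time score that we call FRZ. If no block was published in $(0,\tau)$, FRZ pays as PROP does. Otherwise, let $t_p$ be the last publication time in $(0,\tau)$, and set $\sigma(t)=e^{t}\,\mathbf 1\{t\le t_p\}$.

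Thus FRZ pays the EXP(1) scores as they stood when the parent block appeared. Fixing a payout before the block is found is familiar from P2Pool, where the block template contains the payout.

**Theorem 4.** *$G(\mathrm{FRZ})\le26\beta$.*

The proof is in Appendix D.

### C. The Minimax Gain

**Theorem 5.**

1. *If $\beta\le e^{-2}$ and $\alpha\le1/50$, then*
$$\sqrt{\frac{\alpha}{2e}}-\frac{3\alpha}{\beta}\ \le\ V\ \le\ \sqrt{\frac{\alpha}{2e}}+\frac{7\alpha}{\beta}.$$
*The upper bound is achieved by WIN with $D=\sqrt{2\alpha/e}/\beta$.*
2. *As $\alpha/\beta^2\to0$, we have $\inf_{\lambda_d>0}G(\mathrm{EXP}(\lambda_d))=(1+o(1))\sqrt{\alpha/e}$.*
3. *For all $\alpha\le\beta$ with $\alpha+\beta<1/2$, and with absolute implied constants,*
$$V=\Theta(\min\{\sqrt\alpha,\beta\}),\qquad V_0=\Theta(\min\{\alpha/\beta,\beta\}).$$

The proof is in Appendix E.

## V. Numerical Results

Table II evaluates the bounds for $\beta=0.1$. The lower bound is (3), the upper bound on $V$ is from Theorem 5, and the bound on $V_0$ is from Theorem 3. The last column is the gain $\alpha/(1-\alpha)$ of the All-out Attack on Pay-Per-Share (PPS) [10].

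| $\alpha$ | $V\ge$ | $\sqrt{\alpha/(2e)}$ | $V\le$ | $V_0\le$ | PPS |
|---|---|---|---|---|---|
| $10^{-3}$ | 0.49 | 1.356 | 8.36 | 5 | 0.100 |
| $10^{-4}$ | 0.33 | 0.429 | 1.13 | 0.5 | 0.010 |
| $10^{-5}$ | 0.125 | 0.136 | 0.206 | 0.05 | 0.001 |
| $10^{-6}$ | 0.0418 | 0.0429 | 0.0499 | 0.005 | 0.0001 |

*Table II: Relative extra reward (%) for $\beta=0.1$.*

*Comparison with PPS:* For $\alpha=10^{-4}$, every stable round-based scheme concedes more than 30 times the All-out Attack gain.

*Range of the sharp bound:* Among the parameter pairs tabulated in [1], only $(0.001,0.1)$ satisfies the hypothesis of (3). The others are covered by the order-of-magnitude results, whose constants we have not optimized.

## VI. Conclusion

The trade-off that [1] found for EXP holds for every stable round-based scheme. Against a share-delaying adversary with $\alpha\ll\beta^2$ and $\beta\le e^{-2}$, redesigning the weights improves on the best EXP by a factor of $\sqrt2$ asymptotically, and by no more. A substantially better guarantee requires carrying scores across rounds, using information beyond the record, or giving up stability. The exact constants for $\beta>e^{-2}$, and for $\alpha$ of order $\beta^2$ or larger, remain open.

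## Appendix A: Stability of Score-Based Schemes

It suffices to find a measure of mass $1/(1+\eta)$ that is dominated by $\mu$ for every submission rate in $[\beta,(1+\eta)\beta]$.

For a time score,
$$\mu(dt)\ge\frac{\sigma(t)\,dt}{(1+\eta)\int_0^\tau\sigma}.$$
For a work score, the normalizing constant is $\int_0^{Y([0,\tau])}\sigma\le N:=\int_0^{(1+\eta)\beta\tau}\sigma$. Since $\sigma$ is non-increasing,
$$\mu(dt)\ge N^{-1}\beta\,\sigma\big((1+\eta)\beta(\tau-t)\big)\,dt .$$
Both right sides have mass $1/(1+\eta)$. This proves Lemma 1. ∎

## Appendix B: Gain of the Hop-or-Ambush Attack

### A. The Exit Time

The condition $cT\le1/e$ is the classical non-oscillation condition for linear delay equations [12]. We include the short proof.

**Lemma 2.** *The solution of (1) is positive and non-increasing.*

**Proof:** Let $J(t)=e^{t/T}R(t)$, which is positive and non-decreasing on $(-\infty,0]$. Suppose that this holds on $(-\infty,jT]$. For almost every $t\in[jT,(j+1)T]$,
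$$J'(t)=\frac{J(t)}T-ce\,I(t)J(t-T)\ge\frac{J(t)-J(jT)}T .$$
Grönwall's inequality gives $J(t)\ge J(jT)$, and then $J'(t)\ge0$. By induction $R>0$, and (1) gives $R'\le0$. ∎

### B. Net Gain per Round

Let $\Gamma$ be the adversary's part of the pool block of a round, minus the blockwork it performs for the pool in that round. The rounds are i.i.d. with mean length at most $1/\beta$, and all solo blocks are canonical. If $\mathbb E\Gamma\ge0$, the renewal reward theorem shows that the adversary earns at least $\alpha+\beta\,\mathbb E\Gamma$ per unit time. Canonical blocks arrive at rate at most $1$, so
$$\mathrm{RER}_A\ge\mathbb E\Gamma/k .\tag{4}$$

**Lemma 3.** *Let $P$ be the probability of Case 1, and let $x=u/(\beta+u)$. Then*
$$P\ge\frac{1-c\Delta}{1+k+ce^{\Delta-T}/\beta}.\tag{5}$$
*For every round-based scheme there is a number $\bar\mu\in[0,1]$ with the following property. Put*
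$$H=x\,c\Delta\,e^{-T}P\,\big(1-\bar\mu-\varepsilon(\eta)\big)^+ .$$
*The releasing variant has $\mathbb E\Gamma\ge H$, and the ambush variant has*
$$\mathbb E\Gamma\ge H+\frac{uP}{\beta}\left(\frac{e^{-T}\eta\,\bar\mu}{1+\eta}-\frac u\beta-\alpha T\right).\tag{6}$$

**Proof:** *Step 1, the first phase.* Let $\omega$ be the Poisson process of outside blocks. The adversary finds blocks at total rate $\alpha$, whatever its allocation. Given $\omega$, the first phase therefore survives until time $t$ with probability $e^{-(\alpha+\beta)t}R(t)$, and
$$P=\beta\int_0^\infty e^{-(\alpha+\beta)t}\,\mathbb E[R(t)]\,dt .$$
The phase ends with an adversarial block with probability $kP$. Since $I(t)$ and $R(t-T)$ are independent, it ends at $X$ with probability
$$c\,e^{-\xi(T-\Delta)}\int_{T-\Delta}^\infty e^{-(\alpha+\beta)t}\,\mathbb E[R(t-T)]\,dt\le ce^{\Delta-T}\Big(\Delta+\frac P\beta\Big).$$
These three probabilities sum to one. Together with $\Delta\le T$, this gives (5).

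The expected pool work in the first phase is $uP/\beta$, which is also the probability of Case 3. A pool block received as this phase ends pays the adversary $x$. Since $xP+xuP/\beta=uP/\beta$, these payments cancel the work in the releasing variant.

The ambush variant gives up $x\le u/\beta$ in Case 3 and performs at most $\alpha T$ additional work. This accounts for the negative terms in (6). It remains to count payments after exits and after successful ambushes.

*Step 2, a common measure.* On pairs $(\tau,\omega)$ with $\tau\ge T$, define
$$\nu(d\tau,d\omega)=\beta e^{-(\alpha+\beta)\tau}R(\tau-T)\,\mathbf 1\{\omega\cap(\tau-T,\tau]=\emptyset\}\,d\tau\,\mathbb P(d\omega).$$
Its total mass is $e^{-(\alpha+\beta+\xi)T}P=e^{-T}P$.

Let $\mu^{\rm a}$ be the payout measure after a successful ambush with release time $\tau$ and outside blocks $\omega$. Define $\bar\mu$ by
$$e^{-T}P\,\bar\mu=\int\frac1\Delta\int_0^\Delta\mu^{\rm a}([\tau-\ell,\tau])\,d\ell\,d\nu .$$

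*Step 3, ambushes.* A successful ambush requires the first phase to end with a fPoW at $\tau-T$, followed by no block until $\tau$. The law of $(\tau,\omega)$ on this event is $(u/\beta)\nu$. By (2), the adversary receives at least
$$\frac{\eta}{1+\eta}\int\Big(1-\frac{\tau-t}\Delta\Big)^+\mu^{\rm a}(dt)=\frac{\eta}{1+\eta}\cdot\frac1\Delta\int_0^\Delta\mu^{\rm a}([\tau-\ell,\tau])\,d\ell .$$
Integration gives the positive term in parentheses in (6).

*Step 4, exits.* Fix $\tau\ge T$ and $\omega$ with no outside block in $(\tau-T,\tau]$. For $0<\ell<\Delta$ we have $I(\tau-\ell)=1$. Hence the conditional density of $X$ at $\tau-\ell$ is
$$cR(\tau-\ell-T)\ge cR(\tau-T).$$
Independently, the first honest pool block arrives at $\tau$, with no earlier adversarial block, with density $\beta e^{-(\alpha+\beta)\tau}$. These outcomes thus have measure at least $c\,d\ell\,d\nu$.

Let $\mu^{\ell}$ be their payout measure. The adversary receives $x\mu^{\ell}([0,\tau-\ell))$. The record has the same length and block times as the ambush record for $(\tau,\omega)$. Both submission rates lie in $[\beta,(1+\eta)\beta]$, because $\eta\ge k$. Therefore
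$$\mu^{\ell}([0,\tau-\ell))\ge1-\mu^{\rm a}([\tau-\ell,\tau])-\varepsilon(\eta).$$
Payments are non-negative, so integration gives at least $H$ in either variant. The outcomes counted in Steps 1, 3 and 4 are disjoint, and all other payments can be dropped. ∎

### C. Proof of Theorem 1

We have $Te^T=\min\{e,1/(e\beta)\}>2/e$. Thus $T>0.46$, which gives $g>0.38\sqrt\alpha$. Also, $T=1$ when $\beta\le e^{-2}$.

If $\alpha>\beta^2/e$, then $g\le\sqrt{\alpha/(2e)}<3k$ and there is nothing to prove. Otherwise, use the ambush variant with
$$u=\alpha,\qquad c=\beta e^T,\qquad\eta=\sqrt{2\alpha Te^T},\qquad\Delta=\eta/c=2g/\beta .$$
Then $cT\le1/e$ and $\beta\eta\Delta=2\alpha T$. The inequalities $\alpha\le\beta^2/e$ and $2/e<Te^T\le1/(e\beta)$ give $\Delta\le T$ and $k\le\eta<1$. The attack is therefore feasible.

Since $x\ge k/(1+\eta)$ and $c\Delta=\eta$, the terms containing $\bar\mu$ cancel in (6):
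$$\frac{\mathbb E\Gamma}{k}\ge P\left(\frac{\eta e^{-T}(1-\varepsilon(\eta))}{1+\eta}-k-\alpha T\right).$$
Now use $\eta e^{-T}=2g$, stability, (4) and (5). This proves (3) when its right side is positive. Otherwise (3) follows from $G\ge0$.

Finally,
$$\frac{1-\eta}{(1+\eta)^2}\ge1-3\eta,\qquad\frac2{1+k+e^\Delta}\ge1-\frac k2-\Delta,$$
and both left sides lie in $[0,1]$. Hence (3) is at least
$$g\big(1-3\eta-\tfrac k2-\Delta\big)-\tfrac12(k+\alpha).$$
Using $g\eta\le\alpha<k/2$, $g\Delta\le k/e$ and $g<1/7$, this is at least $g-3k$. ∎

### D. Proof of Theorem 2

Take $u=\alpha/32$, $T=\Delta=1/16$, $\eta=k$ and $c=\beta$. No pPoW is delayed. We have $P\ge1/4$ by (5), $x\ge k/64$ and $\varepsilon(k)\le1/2$.

If $\bar\mu\le1/4$, the releasing variant gives $\mathbb E\Gamma\ge H=\Omega(k\beta)$.

If $\bar\mu>1/4$, the parenthesis in (6) is at least
$$\frac{15}{16}\cdot\frac k8-\frac k{32}-\frac k{32}=\frac{7k}{128}.$$
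The ambush variant then gives $\mathbb E\Gamma=\Omega(k^2)$. In both cases, (4) completes the proof. ∎

## Appendix C: Upper Bounds for WIN and EXP

### A. Accounting

Fix any strategy and a horizon $t$. Define the expected pool work, submitted work and integrated hoard:
$$M=\mathbb E\int_0^tu(s)\,ds\le\alpha t,\qquad\bar S=\mathbb E\,S([0,t]),\qquad\bar Q=\mathbb E\int_0^tQ(s)\,ds .$$
Honest blocks arrive at rate $1-\alpha$, and each destroys the hoard. Hence
$$\bar S+(1-\alpha)\bar Q\le M.\tag{7}$$

The adversary's expected solo reward is at most $\alpha t-M$. We call its expected pool income minus $M$ the *surplus*.

Every non-canonical block can be matched with a distinct adversarial fPoW, so the expected number of canonical blocks is at least $(1-\alpha)t$. Consequently,
$$\text{surplus}\le\alpha Bt+O(1)\quad\Longrightarrow\quad\mathrm{RER}_A\le\frac{B+\alpha}{1-\alpha}.\tag{8}$$

### B. Proof of Theorem 3

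Let $F$ be the distribution function of $f$. The honest score in a round of length $\tau$ is $\beta F(\tau)$. Both densities are non-increasing and satisfy
$$\frac1{F(\tau)}\le1+\frac1{f(0)\tau},\qquad 1-h\le v:=\int_0^\infty e^{-\beta\ell}f(\ell)\,d\ell\le1-h+h^2.\tag{9}$$
The last inequality uses that the second moment of $f$ is at most $2m^2$.

*Step 1, honest pool blocks.* Consider a share submitted $\theta$ time units after the last receipt of a pool block, canonical or not. Among honest pool blocks, only the next one can pay it. That block arrives after an exponential time $\ell$ of rate $\beta$. If it pays the share, its round has length at least $\theta+\ell$. The expected payment per unit of work is thus at most
$$\int_0^\infty\frac{e^{-\beta\ell}f(\ell)}{F(\theta+\ell)}\,d\ell\le v+b(\theta),\qquad b(\theta)=\int_0^\infty f(\ell)\Big(\frac1{F(\theta+\ell)}-1\Big)d\ell .$$
The function $b$ is non-increasing, and Tonelli's theorem gives $\int_0^\infty b=\int_0^\infty(1-F)=m$.

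Hoards expire at each receipt, so at most $\alpha\theta$ work is submitted within time $\theta$ of it. Hence $\int b\,dS\le\alpha m$ between consecutive receipts. The expected number of receipts is at most $(\alpha+\beta)t$. Honest pool blocks therefore pay the adversary at most
$$v\bar S+\alpha m\big(1+(\alpha+\beta)t\big).\tag{10}$$

*Step 2, adversarial pool blocks.* Consider a fPoW found at time $s$ and released at time $r$, closing a round of length $\tau$. The adversary's score $Z_A$ is at most $f(0)\alpha\tau$. By (9), its payment is at most
$$\frac{Z_A}{\beta F(\tau)}\le k+\frac1\beta\int_{[0,s)}f(s-t')\,S(dt')+\frac1\beta\int_{[s,r]}f(r-t')\,S(dt').\tag{11}$$
The fPoWs arrive at rate $u(s)\le\alpha$. Summed over them, the first two terms have expectation at most $kM+k\bar S$. We bound the third term separately for the two kinds of release.

For an on-time release, the third term is at most $(f(0)/\beta)(Q(s-)+\alpha(r-s))$. Condition on the history up to $s$, the adversary's own block process and its private randomness. Until the next honest block, its actions are then deterministic. If it plans to hold this fPoW for a time $T'$, it succeeds with probability $e^{-(1-\alpha)T'}$. Thus
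$$\mathbb E\big[(r-s)\mathbf 1\{\text{on time}\}\mid\text{history up to }s\big]\le\max_{T'\ge0}T'e^{-(1-\alpha)T'}=\frac1{e(1-\alpha)} .$$
Since $kf(0)=ed$, on-time releases contribute at most $ed\,\bar Q+dM/(1-\alpha)$.

For a late release, $r$ is the time of the first honest block after $s$. By memorylessness, a unit of work submitted in $[s,r)$ has expected weight
$$\int_0^\infty(1-\alpha)e^{-(1-\alpha)\ell}f(\ell)\,d\ell\le1 .$$
The expected work submitted in this interval is at most $Q(s-)+\alpha/(1-\alpha)$. Late releases therefore contribute at most $k\bar Q+kM/(1-\alpha)$.

*Step 3, summation.* The surplus is at most
$$(v+k)\bar S+(ed+k)\bar Q+\Big(k+\frac{k+d}{1-\alpha}-1\Big)M+\alpha h(1+k)t+\alpha m .$$
The hypotheses give
$$ed\le\tfrac14\le\tfrac9{16}-\tfrac14\le(1-\alpha)v-\alpha k,$$
so $ed+k\le(1-\alpha)(v+k)$. By (7), the first two terms sum to at most $(v+k)M$. Using (9) and $0\le M\le\alpha t$, we may apply (8) with
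$$B=\Big(\frac{d+k}{1-\alpha}-h+h^2+2k\Big)^++h(1+k)\le\max\{h,d\}+h^2+3.7k .$$
In particular, $B\le5/16+3.7k$. With $\alpha<\min\{1/4,k/2\}$, this gives $\alpha(1+B)/(1-\alpha)\le2.2k$. The first claim follows from (8).

If no pPoW is delayed, then $S(dt)\le\alpha\,dt$, and every pool block pays the adversary at most $k$. Together with (10), this gives $B=k+h(1+k)$. For $h=k$, (8) is at most $(3k+\alpha)/(1-\alpha)\le5k$. ∎

## Appendix D: Upper Bound for Frozen Scores

Let $0=t_0<t_1<\cdots$ be the instants at which blocks are published. Define
$$z(s)=\int_{[0,s]}e^{-(s-t')}S(dt'),\qquad z_n=z(t_n),\qquad Z_n=\beta+z_n .$$
This score is never reset. Let $\theta_n$ be the time from the last receipt of a pool block at or before $t_n$ to $t_n$. Put $\chi(\theta)=\theta/(e^\theta-1)$, which decreases from $\chi(0)=1$. In integrals over $s$, the index $n$ is determined by $s\in(t_n,t_{n+1}]$.

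*Step 1, the payment of a block.* We claim that a pool block found in $(t_n,t_{n+1}]$ pays the adversary at most
$$z_n/Z_n+k\chi(\theta_n).$$
If its round starts at $t_n$, then $\theta_n=0$ and PROP pays at most $k$.

Otherwise, let $a\ge\theta_n$ be the age of the round at $t_n$. The adversary's score within the round is some $z'\le\min\{z_n,\alpha a\}$, and
$$\frac{z'}{z'+\beta(1-e^{-a})}-\frac{z'}{z'+\beta}\le\frac{z'e^{-a}}{\beta(1-e^{-a})}\le k\chi(a).$$
This proves the claim. Pool blocks are found at rate $\beta+u(s)$, so the surplus is at most
$$\beta\,\mathbb E\int_0^t\frac{z_n-u(s)}{Z_n}\,ds+k(\alpha+\beta)\,\mathbb E\int_0^t\chi(\theta_n)\,ds.\tag{12}$$

*Step 2, the first integral.* For $s\in[t_n,t_{n+1})$, let
$$y=\frac{\beta+z(s)}{Z_n},\qquad\Phi(s)=2\log Z_n+y-1 .$$
Between publications, including any bulk submission just before one,
$$\frac{z_n-u}{Z_n}\,ds+d\Phi=\frac{S(ds)-u\,ds}{Z_n}-(y-1)\,ds .$$
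Because hoards expire, the first term on the right has a non-positive integral over every interval $(t_n,s]$ with $s\le t_{n+1}$.

At a publication, $\Phi$ jumps by $2\log y-(y-1)\le\min\{y-1,1\}$. Honest publications have rate $1-\alpha$. The other publications number at most $\alpha t$ in expectation. Since $y\ge0$,
$$\mathbb E\int_0^t\frac{z_n-u}{Z_n}\,ds+\mathbb E\Phi(t)-\Phi(0)\le\alpha\,\mathbb E\int_0^t(1-y)\,ds+\alpha t\le2\alpha t .$$
Also $\Phi(t)\ge\Phi(0)-1$. The first term of (12) is therefore at most $\beta(2\alpha t+1)$.

*Step 3, the second integral.* Between a receipt and the next one, $\theta_n$ is at least the time from the receipt to the latest outside block after it, taken as zero if there is none. Outside blocks have rate $\xi>1/2$. Each receipt, and time $0$, thus contributes in expectation at most
$$\frac1\xi+\int_0^\infty\chi(\theta)\,d\theta=\frac1\xi+\frac{\pi^2}6<4 .$$
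The second term of (12) is at most $4k(\alpha+\beta)^2t+O(1)\le16\alpha\beta t+O(1)$.

Applying (8) with $B=18\beta$ gives $G(\mathrm{FRZ})\le19\beta/(1-\alpha)\le26\beta$. ∎

## Appendix E: Proof of Theorem 5

*Part 1.* The lower bound is Theorem 1. For WIN with the stated $D$, we have $h=d=\sqrt{\alpha/(2e)}$. When $\alpha\le1/50$, Theorem 3 applies and $h^2\le k$. This upper bound holds for every admissible $\beta$.

*Part 2.* Let $\lambda_0=\beta\sqrt{e/\alpha}$. EXP($\lambda_0$) has $h=d=\sqrt{\alpha/e}$, and $k=o(\sqrt\alpha)$. Theorem 3 gives the upper bound. For the lower bound, we treat slow and fast decay separately, using (4) in both cases.

Suppose that $\lambda_d\le\lambda_0$. Use PAH with full pool power until age $t^*=(\beta\lambda_0)^{-1/2}$ and none afterwards. The payments from rounds that end before $t^*$ cancel the expected pool work. A round that ends at $t^*+\ell$ pays at least
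$$\frac k{1+k}\cdot\frac{\int_0^{t^*}e^{\lambda_dt}\,dt}{\int_0^{t^*+\ell}e^{\lambda_dt}\,dt}\ge\frac k{1+k}\,e^{-\lambda_0\ell}\big(1-e^{-\lambda_0t^*}\big),$$
because the ratio of integrals is non-increasing in $\lambda_d$. Since $\beta t^*\to0$ and $\lambda_0t^*\to\infty$,
$$\mathrm{RER}_A\ge\frac{e^{-(\alpha+\beta)t^*}(1-e^{-\lambda_0t^*})}{1+k}\cdot\frac\beta{\beta+\lambda_0}=(1-o(1))\sqrt{\alpha/e}.$$

Suppose that $\lambda_d\ge\lambda_0$. Use the ambush variant with $u=\alpha$, $T=1$ and no exit, but submit the entire hoard just before the release. Then $P=1/(1+k)$, and an ambush succeeds with probability $1/e$. The hoard has score $\alpha$, while all earlier shares have total score at most $(\alpha+\beta)/\lambda_0$. The accounting in Step 1 of Lemma 3 gives
$$\mathrm{RER}_A\ge\frac1{1+k}\left(\frac1e\cdot\frac{\alpha\lambda_0}{\alpha\lambda_0+\alpha+\beta}-k-\alpha\right)=(1-o(1))\sqrt{\alpha/e}.$$

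*Part 3.* Theorems 2, 3 and 4 give
$$c_0\min\{k,\beta\}\le V_0\le\min\{5k,26\beta\}.$$

For the lower bound on $V$, suppose first that $\alpha\le\beta^2/100$. Then Theorem 1 gives $V\ge0.08\sqrt\alpha$. Otherwise, Theorem 2 gives $V\ge c_0\beta/100$.

For the upper bound, suppose first that $\alpha\le\min\{\beta^2,1/50\}$. Then the WIN bound of Part 1 gives $V\le8\sqrt\alpha$. Otherwise $\beta=O(\sqrt\alpha)$, and Theorem 4 gives $V=O(\min\{\sqrt\alpha,\beta\})$. ∎
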